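# Double Negative Controls on Arbitrary Networks: Asymptotic Normality without Weak Dependence and the Minimax Rate without Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Double negative controls allow researchers to study peer influence despite latent homophily and shared context. The guarantees of Egami and Tchetgen Tchetgen for this method rest on two further requirements. One is ψ-network dependence, which excludes dense networks, dominant hubs and small diameters. The other is relevance of the negative control exposure, which can fail when homophily is weak. We remove these requirements within the structural model that motivates the method. First, for parametric bridge functions, we prove that their estimator is asymptotically normal on every sequence of networks, under arbitrary dependence among the unmeasured confounders, and we give a valid variance estimator. Second, for linear bridge functions, we also dispense with relevance and determine the minimax rate for every network and sample size. With $k$ auxiliary variables the rate is $(1+\mathcal I_k)^{-1/2}$, where $\mathcal I_k$ is the sum of all but the $k$ largest squared singular values of the covariate-adjusted peer matrix. A new finite-sample confidence interval attains this rate, including on networks where the original estimator is inconsistent.

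## 1 Introduction

Friends tend to behave alike, and many empirical studies ask how much of this resemblance is caused by influence. Latent homophily and shared environments make the question hard to answer from observational data (Shalizi and Thomas, 2011). Building on Miao et al. (2018), Egami and Tchetgen Tchetgen (2021, henceforth ET) identify the average causal peer effect (ACPE) from a negative control outcome and a negative control exposure. Their Theorem 3 shows that a generalized method of moments (GMM) estimator is consistent and asymptotically normal on a single network. Numbered references to ET are to the arXiv version of September 2021.

Two hypotheses limit that theorem. The first is their ψ-dependence condition, Assumption 3. Its distance-zero term alone requires the average number of units within some diverging distance of a unit to be $o(\sqrt n)$. Whatever the distribution of the data, it therefore fails on every connected network of bounded diameter and on every network with degrees above $\sqrt n$.

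The second is negative control relevance, which enters through their Assumption 2.4 and the GMM rank condition. The exposure control is measured on other units, so it is informative about the ego only insofar as confounders are associated across units. The analyst knows little about the strength of that association.

We address both problems by using the causal structure behind the negative controls. Given all confounders, each unit's bridge residual has mean zero conditional on the baseline data of everyone else. As a result, the variance of a moment depends on how sensitive each unit is to others, and not on how many others it affects.

This yields two contributions.

1. The estimator of ET is asymptotically normal with no condition on degrees, diameter or dependence among confounders (Theorem 1). A simple variance estimator is valid in the same generality (Theorem 2).
2. For linear bridge functions, the ACPE can be estimated without relevance. We give a finite-sample confidence interval (Theorem 3) and a lower bound that matches its length on every network (Theorem 4).

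Our structural assumption holds in the causal graphs and the main simulation design of ET. It is stronger than their abstract unit-by-unit conditions, so their theorem covers some sparse-network models that ours do not.

Section 2 sets up the model. Section 3 removes weak dependence, and Section 4 removes relevance. Section 5 gives extensions and Section 6 closes. Proofs are collected in the supplementary material.

### Related Literature

ET rely on the limit theory of Kojevnikov et al. (2021), which Sasaki (2025) extends to general GMM problems. Zhang et al. (2026) combine double negative controls with difference-in-differences and graph neural networks. The closest result to Theorem 1 is the metric-free central limit theorem of Jiang et al. (2025). It allows small diameters, but requires every unit's total influence to be $o(\sqrt n)$ and leaves variance estimation open. Here a unit may have total influence of order $n$. Lee et al. (2023) treat dominant units in linear spatial autoregressions. We borrow the use of conditional centering in place of mixing from Comets and Janžura (1998) and Lee and Song (2019), and conditioning on hubs from Ogburn et al. (2024).

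For independent data, Kallus et al. (2021) show that two bridge functions can replace completeness. Bennett et al. (2022) and Wang et al. (2026) study weakly identified bridges. Section 4 adopts from this literature the idea of pairing two bridge residuals. It also uses zero-diagonal quadratic moments (Lin and Lee, 2010) and, in the spirit of Li and Wager (2022), suppresses the leading spectral directions of the network.

For linear-in-means models without latent confounding, Hayes and Levin (2024) obtain lower bounds given by the reciprocal Frobenius norm of the peer matrix; see also Wang and Jadbabaie (2025). In our problem that norm does not determine the rate. We know of no earlier matching upper and lower bounds that hold on every network under unmeasured confounding.

## 2 Double Negative Controls on a Single Network

### 2.1 Notation and Definitions

The network on units $1,\dots,n$ is treated as nonrandom and may be directed or weighted. Unit $i$ has covariates $X_i$, an unmeasured confounder $U_i$, and a baseline record $V_i=(Y_{i1},C_i)$ consisting of the focal behavior and any auxiliary variables. The follow-up outcome is $Y_{i2}=Y_{i2}(A_i)$, where $Y_{i2}(a)$ is the potential outcome.

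The negative control outcome $W_i$ is a function of $V_i$. The treatment and the negative control exposure are functions of the other records:
$$T_i=(A_i,Z_i)=\phi_i(V_{-i}).$$
This includes both constructions in Lemmas 2 and 3 of ET.

Let $\mathcal F$ be the σ-field generated by all $(X_i,U_i)$. For treatment levels $a_1,a_0$, define
$$\tau_i=\mathbb E\{Y_{i2}(a_1)-Y_{i2}(a_0)\mid\mathcal F\},\qquad \tau_{\mathcal F}=\frac1n\sum_i\tau_i,\qquad \nu_n^2=\frac1n\sum_i(\tau_i-\tau_{\mathcal F})^2 .$$
Our target is $\tau_{\mathcal F}$, the ACPE of the units under study. It equals the ACPE of ET when $\tau_i$ is a constant, as under a linear bridge. Section 5 treats the general case.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_q$ is the $L^q$ norm. The dimensions of unit-level observations and parameters are fixed.

### 2.2 Structural Assumptions

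**Assumption 1.** *Conditional on $\mathcal F$, the following hold.*

1. (Baseline Records). *$V_1,\dots,V_n$ are independent.*
2. (Follow-up Shocks). *$Y_{i2}(a)=y_i(a,V_i,\omega_i)$, where $\omega=(\omega_i)_i$ is independent of $V=(V_i)_i$. There are known symmetric neighborhoods $\mathcal N_i\ni i$ of size at most $\Delta$ such that $\omega_I$ and $\omega_{I'}$ are independent whenever $I'$ is disjoint from $\bigcup_{i\in I}\mathcal N_i$.*
3. (Outcome Confounding Bridge). *$\mathbb E\{Y_{i2}(a)-h(W_i,a,X_i;\gamma_0)\mid\mathcal F\}=0$ for all $i$ and $a$.*

The functions $y_i$ and all conditional laws may depend on $\mathcal F$. The sets $\mathcal N_i$ need not be related to the network. Parts 1 and 2 imply the ignorability and negative control conditions of ET with $\mathcal F$ as the confounder, and part 3 is then their bridge equation.

**Example (Chain Graphs).** Read the graphs in Figure 3 of ET as structural equations with independent errors. Parts 1 and 2 then hold with $\Delta=1$, whatever the joint law of the confounders. □

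### 2.3 A Variance Bound

The following lemma underlies both contributions. It is a variant of the covariance identity for discrete divergence operators (Decreusefond and Halconruy, 2019).

**Lemma 1.** *Under Assumptions 1.1 and 1.2, let $x_i$ be square-integrable real functions of $(\mathcal F,V,\omega_i)$ with $\mathbb E(x_i\mid\mathcal F,V_{-i})=0$. For $j\ne i$ put*
$$\delta_{ij}(x)=\|\mathbb E(x_i\mid\mathcal F,V)-\mathbb E(x_i\mid\mathcal F,V_{-j})\|_2 .$$
*Then $|\mathbb E x_ix_j|\le\delta_{ij}(x)\delta_{ji}(x)$ for $j\notin\mathcal N_i$, and*
$$\mathbb E\Big(\sum_i x_i\Big)^2\le\Delta\sum_i\|x_i\|_2^2+\sum_{i\ne j}\delta_{ij}(x)^2 .$$

The proof is in Section A. Apart from shared shocks, two moments are correlated only if each unit influences the other. A hub influences its followers strongly, but no single follower has much influence on the hub.

## 3 Double Negative Controls without Weak Dependence

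### 3.1 The Estimator and Its Regularity Conditions

For $\theta=(\tau,\gamma)\in\mathbb R\times\Theta_\gamma$, the moment function of ET is
$$m_i(\theta)=\begin{pmatrix}\tau-h(W_i,a_1,X_i;\gamma)+h(W_i,a_0,X_i;\gamma)\\ \{Y_{i2}-h(W_i,A_i,X_i;\gamma)\}\,\eta(T_i,X_i)\end{pmatrix}.$$
Their estimator $\hat\theta=(\hat\tau,\hat\gamma)$ minimizes $\bar m(\theta)^\top\Omega\,\bar m(\theta)$, where $\bar m=n^{-1}\sum_i m_i$ and $\Omega$ is a fixed positive definite matrix.

Put $\theta_0=(\tau_{\mathcal F},\gamma_0)$. Let $f_i(t)$ and $\dot f_i(t)$ denote $m_i(\theta_0)$ and its Jacobian $\nabla m_i(\theta_0)$ when $T_i$ is set to $t=(a,z)$ and $Y_{i2}$ to $Y_{i2}(a)$.

**Assumption 2.** *For a constant $K$, the following hold for all $n$ and $i$.*

1. (Exposure Mapping). *$|\phi_i(v)-\phi_i(v')|\le\sum_jg_{ij}|v_j-v_j'|$ for known $g_{ij}\ge0$ with $g_{ii}=0$ and $\sum_jg_{ij}\le K$.*
2. (Moments). *$V_i$, $T_i$, $m_i(\theta_0)$ and $\nabla m_i(\theta_0)$ have $L^4$ norm at most $K$.*
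3. (Continuity). *There is an $\mathcal F$-measurable $w_i\ge1$ with $\|w_i\|_4\le K$ such that, for all $t,t'$ and with $w=w_i+|t|+|t'|$,*
$$\mathbb E\big[|\mathbb E\{f_i(t)-f_i(t')\mid\mathcal F,V_i\}|^2\,\big|\,\mathcal F\big]\le Kw^2|t-t'|^2,$$
$$\mathbb E\big[|f_i(t)-f_i(t')|^2+|\dot f_i(t)-\dot f_i(t')|^2\,\big|\,\mathcal F\big]\le Kw^3|t-t'| .$$
4. (Parameter). *$\gamma_0$ is interior to the compact convex set $\Theta_\gamma$, and $\nabla m_i$ is Lipschitz in $\theta$ with a random constant of $L^2$ norm at most $K$.*

**Example (Peer Averages).** Averages over peers or peers-of-peers satisfy part 1 on every network. Part 3 holds for a linear bridge with linear $\eta$ and additive residuals of bounded conditional variance. It also holds for binary outcomes $1\{\omega_i\le p_i(a,V_i)\}$ with conditionally uniform $\omega_i$, if $p_i$, $h$, $\nabla_\gamma h$ and $\eta$ are bounded and uniformly Lipschitz in $t$. □

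In this section we keep the rank condition, in its sample form.

**Assumption 3 (Relevance).** *The quantity $\kappa_n=\inf_{\theta\ne\theta_0}|\bar m(\theta)-\bar m(\theta_0)|/|\theta-\theta_0|$ satisfies $1/\kappa_n=O_p(1)$.*

For a linear bridge, $\kappa_n$ is the smallest singular value of the sample Jacobian.

### 3.2 Estimation and Inference

The records of very influential units do not average out, so the asymptotic variance can be random. To describe it, put $L=n^{1/14}$ and call $j$ a *hub* if $g_{ij}>1/L$ for more than $L^2$ units $i$. Let $\mathcal H$ be generated by $\mathcal F$ and the records of the hubs. Define
$$M_n=\mathbb E\{\nabla\bar m(\theta_0)\mid\mathcal H\},\qquad \Lambda_n=\operatorname{Var}\{\sqrt n\,\bar m(\theta_0)\mid\mathcal H\},$$
$$\Gamma_n=(M_n^\top\Omega M_n)^{-1}M_n^\top\Omega,\qquad \sigma_n^2=(\Gamma_n\Lambda_n\Gamma_n^\top)_{11}.$$
The proof shows that the inverse exists with probability tending to one.

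**Theorem 1.** *Suppose Assumptions 1–3 hold and $\Delta=n^{o(1)}$. For every sequence of networks and every form of dependence among the $(X_i,U_i)$, we have $\hat\theta-\theta_0=O_p(\sqrt{\Delta/n})$. If $1/\sigma_n=O_p(1)$, then, with $\Phi$ the standard normal distribution function,*
$$\sup_x\left|\Pr\left\{\frac{\sqrt n(\hat\tau-\tau_{\mathcal F})}{\sigma_n}\le x\ \Big|\ \mathcal F\right\}-\Phi(x)\right|\xrightarrow{p}0 .$$

A variance estimator that sums over all nearby pairs would include every pair on a network of small diameter. Guided by Lemma 1, we keep only pairs with shared shocks or strong mutual influence:
$$\mathcal E=\{(i,j): j\in\mathcal N_i\ \text{ or }\ \min(g_{ij},g_{ji})\ge1/b_n\}.$$
Let
$$\hat\Lambda=\frac1n\sum_{(i,j)\in\mathcal E}m_i(\hat\theta)m_j(\hat\theta)^\top,$$
except that the $(1,1)$ entry uses only the terms with $i=j$. Define $\hat\Gamma$ as $\Gamma_n$ with $\nabla\bar m(\hat\theta)$ in place of $M_n$, and set $\hat\sigma^2=(\hat\Gamma\hat\Lambda\hat\Gamma^\top)_{11}$.

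**Theorem 2.** *Under all the conditions of Theorem 1, if $b_n\to\infty$ and $b_n=n^{o(1)}$, then*
$$\hat\sigma^2=\sigma_n^2+\nu_n^2+o_p(1).$$
*Hence $\hat\tau\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ covers $\tau_{\mathcal F}$ with asymptotic probability at least $1-\alpha$, and exactly $1-\alpha$ if $\nu_n\xrightarrow{p}0$.*

Both theorems are proved in Section B. For a linear bridge $\nu_n=0$. For peer averages, the choice $b_n=\log n$ amounts to summing over ties whose two endpoints both have degree at most $\log n$.

**Example (Dominant Hubs).** Take three disjoint stars of equal size. Let $A_i$ and $Z_i$ be the peer averages of $Y_{j1}$ and of a scalar $C_j$, let $W_i=C_i$, and use a linear bridge with an intercept and $\eta=(1,A_i,Z_i)^\top$. Suppose the records in star $l$ have a fixed joint density, with means $c_l$ of $C_i$ that are not all equal. If $(B_l,C_l')$ is the record of its center, the instrument–regressor moment matrix is $\frac13\sum_l(1,B_l,C_l')^\top(1,B_l,c_l)+o_p(1)$. The leading term is random and almost surely nonsingular. Thus Assumption 3 holds although three units determine nearly all treatments. □

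**Remark.** The row-sum bound in Assumption 2.1 cannot simply be deleted. On a complete graph with $n$ even, let the $Y_{i1}$ be independent fair signs and let $A_i$ be the majority sign among the other units. Take $Y_{i2}(a)=\gamma a+Y_{i1}$, $h=\gamma a$ and $\eta=A_i$. Outside the event of a tie, $\sqrt n(\hat\gamma-\gamma)=|n^{-1/2}\sum_iY_{i1}|$, whose limit is not normal. □

## 4 Double Negative Controls without Relevance

### 4.1 Linear Bridge Functions

We now drop Assumptions 2 and 3. All probabilities in this section are conditional on $\mathcal F$, so the confounders form an arbitrary fixed array.

Write $B=(Y_{i1})_i$ and $Y=(Y_{i2})_i$. The treatment vector is $A=GB$, where $G$ is any nonnegative matrix with zero diagonal and row sums at most one. Let $W_i=C_i\in\mathbb R^k$ with $k\ge1$. Normalize the $n\times p$ covariate matrix so that $X^\top X=nI_p$, where $p=0$ is allowed. Let $D=[C,X]$ have rows $D_i^\top$.

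**Assumption 4.** *For a known $K\ge3$, we have $\Delta\le K$ and $\|V_i-\mathbb EV_i\|_4\le K$. There are $\tau,\gamma,\beta$, each of norm at most $K$, such that the following hold for all $i,a,a'$.*

1. (Outcome Bridge). *The residual $\varepsilon_i(a)=Y_{i2}(a)-\tau a-\gamma^\top D_i$ has mean zero, and*
$$\|\varepsilon_i(a)\|_2\le K(1+|a-\mathbb EA_i|),\qquad \|\mathbb E\{\varepsilon_i(a)-\varepsilon_i(a')\mid V_i\}\|_2\le K|a-a'| .$$
2. (Baseline Bridge). *The residual $R_i=Y_{i1}-\beta^\top D_i$ has mean zero, and $\operatorname{Cov}(R_i,Y_{i1})\ge1/K$.*

Part 1 is the linear bridge used in the simulations and application of ET, and $\tau$ is the ACPE of a unit increase. Part 2 asks for the same kind of bridge at baseline. Both bridges exist if the conditional means are linear in $(a,U_i,X_i)$ and the loading of $C_i$ on $U_i$ has full column rank.

The covariance bound is an overlap condition. It reduces to $\operatorname{Var}(Y_{i1})\ge1/K$ when $C_i$ and $Y_{i1}$ are uncorrelated given $\mathcal F$, and it rules out the trivial bridge obtained from $C_i=Y_{i1}$. Nothing in Assumption 4 relates one unit's confounder to another's.

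Write the singular value decomposition of the covariate-adjusted peer matrix as
$$\tilde G=(I-XX^\top/n)G=\sum_ls_lu_lv_l^\top,\qquad s_1\ge s_2\ge\dots>0,$$
and define
$$\mathcal I_j=\sum_{l>j}s_l^2 .$$

### 4.2 A Finite-Sample Confidence Interval

The construction uses an integer $J$ and a number $\lambda$. If $\mathcal I_J>0$, continuity gives a $\mu>0$ with $\sum_l\min(s_l^2,\mu)=J\mu$. Put $\rho=\sqrt{J\mu}$ and
$$P_0=\sum_l\min(s_l,\mu/s_l)\,u_lv_l^\top .$$
Let $P$ be $P_0$ with its diagonal set to zero. If $\mathcal I_J=0$, put $P=0$ and $\rho=0$. Let $\Pi$ be the orthogonal projection onto the span of the $u_l$ with $l\le k+1$.

The plausible baseline bridges are
$$\mathcal B=\{\beta':|\beta'|\le K,\ |P(B-D\beta')|\le\lambda\rho\}.$$
Let CI be the set of $\tau'\in[-K,K]$ for which some $\gamma'$ with $|\gamma'|\le K$ makes the residual $e'=Y-\tau'A-D\gamma'$ satisfy
$$|P^\top e'|\le\lambda\rho,\tag{1}$$
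$$|e'^\top P(B-D\beta')|\le\lambda^2\rho\quad\text{for every }\beta'\in\mathcal B,\tag{2}$$
$$|\Pi e'|\le\lambda .\tag{3}$$
These constraints are convex in $(\tau',\gamma')$, so CI is an interval. Its midpoint, or zero if it is empty, serves as a point estimator.

Constraint (2) uses every plausible baseline residual as an instrument, so neither $\beta$ nor $\gamma$ has to be identified. Constraint (1) and the definition of $\mathcal B$ prevent the confounders from inflating the noise in (2). Constraint (3) recovers the information carried by a few dominant units.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 4. Let $\mathcal P_0\subset\mathcal P$ contain those under which every $Y_{i1}$ has a density bounded by $K$.

**Theorem 3.** *For $\alpha\in(0,1)$ there are $\lambda$, $J$ and $c_1$, depending only on $(K,k,p,\alpha)$, such that the following hold for every $n$, $G$ and $X$.*

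1. *Under every law in $\mathcal P$, with probability at least $1-\alpha$, CI contains $\tau$ and has length at most $c_1(1+\mathcal I_J)^{-1/2}$.*
2. *Under every law in $\mathcal P_0$, with probability at least $1-\alpha$, CI contains $\tau$ and has length at most $c_1(1+\mathcal I_k)^{-1/2}$.*

### 4.3 The Minimax Rate

No procedure can improve on the second bound by more than a constant factor.

**Theorem 4.** *Let $\delta=\{4(k+p)\sqrt{(k+1)(1+\mathcal I_k)}\}^{-1}$. For every $n$, $G$, $X$ and every estimator $\tilde\tau$,*
$$\sup_{\mathcal P_0}\Pr(|\tilde\tau-\tau|\ge\delta/2)\ge3/8 .$$
*Every interval with coverage at least $1-\alpha$ throughout $\mathcal P_0$ satisfies $\sup_{\mathcal P_0}\Pr(\text{length}\ge\delta)\ge3/4-2\alpha$. Both statements remain true if the confounders are observed.*

Section C contains the proofs. The minimax rate over $\mathcal P_0$ is therefore $(1+\mathcal I_k)^{-1/2}$, and uniformly consistent estimation is possible if and only if $\mathcal I_k\to\infty$. Observing the confounders would not improve this worst-case rate.

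**Examples (Rates).** Let $G$ average over peers, and let $d_i\ge1$ be the degrees. Then
$$\sum_id_i^{-1}-(k+p)\|G\|_{\rm op}^2\le\mathcal I_k\le\sum_id_i^{-1}.$$

- With bounded degrees, the rate is $n^{-1/2}$.
- On a $d$-regular network, the rate is $\sqrt{d/n}$.
- On $m$ disjoint stars with $\ell$ leaves each, the nonzero singular values of $G$ are $\sqrt\ell$ and $1/\sqrt\ell$, each repeated $m$ times. The rate is $n^{-1/2}$ if $m>k+p$. If $m\le k$, no uniformly consistent estimator exists, although $|G|^2$ is of order $n$. □

**Example (Failure of the GMM Estimator).** Take disjoint copies of the complete bipartite graph $K_{d,d}$, with $\sqrt n\ll d\ll n$, $k=1$ and $p=0$. Let $U$ be the indicator of the left sides, so that $U^\top GU=0$ and $G^2U=U$. Let $B$, $N$ and $Y$ be independent standard normal vectors and $C=U+N$. Assumption 4 holds with $\tau=\gamma=\beta=0$.

With the usual exposure control $Z=GC$, the linear estimator of ET is
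$$\hat\tau=\frac{(A^\top Y)(Z^\top C)-(A^\top C)(Z^\top Y)}{(A^\top A)(Z^\top C)-(A^\top C)(Z^\top A)} .$$
Since $|G|^2=|G^2|^2=n/d$, both $A^\top A$ and $A^\top Y$ are $o_p(\sqrt n)$, while $Z^\top C=O_p(\sqrt n)$. Up to $o_p(\sqrt n)$, the terms $A^\top C$, $Z^\top Y$ and $Z^\top A$ equal $B^\top GU$, $Y^\top GU$ and $B^\top U$. These are independent $N(0,n/2)$ variables. Thus $\hat\tau$ converges in law to a standard Cauchy variable, whereas CI shrinks at rate $\sqrt{d/n}$. □

**Remark.** Relevance can still be exploited when it is present. Under Assumption 2, add the constraint $|\sum_ie_i'\eta(T_i,X_i)|\le\lambda'\sqrt n$. By (B.2) below, this lowers unconditional coverage by $O(\lambda'^{-2})$. Whenever Assumption 3 holds, the length is then at most $2\lambda'/(\kappa_n\sqrt n)=O_p(n^{-1/2})$. □

## 5 Extensions: Higher-order Peers and the Population Effect

The proofs of Theorems 1 and 2 do not require $A_i$ to be scalar. They cover joint effects of peers at finitely many distances. They also cover weighted averages over all distances, provided the weights are summable.

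When effects vary with the confounders, the ACPE of ET is $\tau=\mathbb E\tau_{\mathcal F}$. Some restriction on the confounders is then needed to estimate it, since all $U_i$ could equal a single random draw. A restriction on one scalar average suffices. Suppose $\sigma_n\xrightarrow{p}\sigma>0$ and $\sqrt n(\tau_{\mathcal F}-\tau)\xrightarrow{d}N(0,s^2)$, with $\sigma$ and $s$ constant. Conditioning the characteristic function on $\mathcal F$ and applying Theorem 1 gives
$$\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,\sigma^2+s^2).$$

## 6 Concluding Remarks

The causal structure that justifies double negative controls also supplies enough conditional centering for inference on any network. For linear bridges it makes relevance unnecessary as well, and the best worst-case accuracy can be computed from the network and covariates before any outcome is seen.

Two questions remain. The constants in Theorem 3 come from Markov's inequality and depend on a known bound $K$, so practical use calls for sharper calibration. The minimax rate without relevance for nonlinear bridges on general networks is also open.

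---

# Supplementary Materials

Every conditioning set below implicitly includes $\mathcal F$. The symbol $\lesssim$ hides constants that depend only on $K$ and the fixed dimensions.

## A Proof of Lemma 1

Put $\bar x_i=\mathbb E(x_i\mid V)$. For square-integrable functions of $(\mathcal F,V)$, let $\mathcal D_jx=x-\mathbb E(x\mid V_{-j})$. By Assumption 1.1, the $\mathcal D_j$ are commuting orthogonal projections. The centering condition says that $\mathcal D_i\bar x_i=\bar x_i$.

If $j\notin\mathcal N_i$, then $x_i$ and $x_j$ are independent given $V$. Hence
$$\mathbb Ex_ix_j=\langle\bar x_i,\bar x_j\rangle=\langle\mathcal D_i\bar x_i,\mathcal D_j\bar x_j\rangle=\langle\mathcal D_j\bar x_i,\mathcal D_i\bar x_j\rangle .$$
The Cauchy–Schwarz inequality gives the first claim. For the second, bound these terms by $(\delta_{ij}^2+\delta_{ji}^2)/2$, bound those with $j\in\mathcal N_i$ by $(\|x_i\|_2^2+\|x_j\|_2^2)/2$, and sum. □

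## B Proofs of Theorems 1 and 2

Call a random quantity *negligible* if it is $O_p(n^{-c})$ for some $c>0$. Multiplication by $O_p(n^{o(1)})$ preserves this property. Lemma 1 is applied to vectors coordinate by coordinate.

We use the following bound (Ross, 2011, Section 3.2). Let centered variables $\xi_i$ have a dependency graph with neighborhoods of size at most $\mathsf d$, and let $s^2=\operatorname{Var}(\sum_i\xi_i)>0$. The Wasserstein distance between $\sum_i\xi_i/s$ and $N(0,1)$ is at most a universal constant times
$$\frac{\mathsf d^2}{s^3}\sum_i\mathbb E|\xi_i|^3+\frac{\mathsf d^{3/2}}{s^2}\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}.\tag{B.1}$$

### B.1 Approximation by Local Moments

Let $\iota$ denote the first coordinate vector, and put
$$x_i=m_i(\theta_0)-(\tau_{\mathcal F}-\tau_i)\iota,\qquad S=n^{-1/2}\sum_ix_i=\sqrt n\,\bar m(\theta_0).$$
Assumption 1.3 gives $\mathbb E\{f_i(t)\mid\mathcal F\}=(\tau_{\mathcal F}-\tau_i)\iota$ for every $t$. Since $(V_i,\omega_i)$ is independent of $V_{-i}$ given $\mathcal F$, we have $\mathbb E(x_i\mid V_{-i})=0$. By Jensen's inequality, $\|x_i\|_4\le2K$.

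For $j\ne i$, replace $V_j$ by a conditionally independent copy. This changes $T_i$ by at most $2Kg_{ij}$ in $L^4$. Jensen's inequality, the first bound in Assumption 2.3 and the Cauchy–Schwarz inequality then give the first of the following estimates, and Lemma 1 gives the second:
$$\delta_{ij}(x)\lesssim g_{ij},\qquad \|S\|_2^2\lesssim\Delta .\tag{B.2}$$

Let $I_i=\{i\}\cup\{j:g_{ij}>1/L\}$, and let $H$ be the set of hubs. Counting pairs gives $|I_i|\le KL+1$ and $|H|\le Kn/L$. Every non-hub belongs to at most $L^2+1$ of the sets $I_i$. Define
$$x_i^*=\mathbb E(x_i\mid\omega_i,V_{I_i}),\qquad\tilde x_i=x_i^*\,1\{i\notin H\},\qquad\tilde S=n^{-1/2}\sum_i\tilde x_i .$$

Let $T_i'$ be $T_i$ with all records outside $I_i$ resampled. Revealing those records one at a time writes $T_i-\mathbb E(T_i\mid V_{I_i})$ as a sum of martingale differences with $L^4$ norms at most $2Kg_{ij}$. By the inequalities of Burkholder and Minkowski,
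$$\|T_i-T_i'\|_4\lesssim\Big(\sum_{j\notin I_i}g_{ij}^2\Big)^{1/2}\lesssim L^{-1/2}.$$
Jensen's inequality, the second bound in Assumption 2.3 and Hölder's inequality yield
$$\|x_i-x_i^*\|_2^2\le\|f_i(T_i)-f_i(T_i')\|_2^2\lesssim L^{-1/2}.\tag{B.3}$$
With $r_i=x_i-\tilde x_i$, the bound on $|H|$ now gives
$$n^{-1}\sum_i\|r_i\|_2^2\lesssim L^{-1/2}.\tag{B.4}$$

We have $\mathbb E(x_i^*\mid V)=\mathbb E(\bar x_i\mid V_{I_i})$, and the orthogonal projection $\mathbb E(\cdot\mid V_{I_i})$ commutes with every $\mathcal D_j$. Therefore $\tilde x_i$ and $r_i$ are centered given $V_{-i}$, and both $\delta_{ij}(\tilde x)$ and $\delta_{ij}(r)$ are at most $\delta_{ij}(x)\lesssim g_{ij}$. Also $\delta_{ij}(r)\le\|r_i\|_2$, so $\sum_{j\ne i}\delta_{ij}(r)^2\lesssim\|r_i\|_2$. By Lemma 1 and (B.4),
$$\|S-\tilde S\|_2^2\lesssim\Delta L^{-1/2}+L^{-1/4}.\tag{B.5}$$
Thus $S-\tilde S$ is negligible. Let $\tilde\Lambda=\operatorname{Var}(\tilde S\mid\mathcal H)$. Since
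$$\mathbb E|\Lambda_n-\tilde\Lambda|\le\|S-\tilde S\|_2(\|S\|_2+\|\tilde S\|_2),$$
the difference $\Lambda_n-\tilde\Lambda$ is negligible as well.

### B.2 Conditioning on the Hubs

For $i\notin H$, the σ-field $\mathcal H$ is contained in that generated by $(\mathcal F,V_{-i})$. Hence $\mathbb E(\tilde x_i\mid\mathcal H)=0$ for all $i$.

Link $i$ and $j$ if $j\in\mathcal N_i$ or if $I_i\cap I_j$ contains a non-hub. Given $\mathcal H$, this is a dependency graph for the variables $(\omega_i,V_{I_i})$. Its neighborhoods have size at most
$$\mathsf d=\Delta+(KL+1)(L^2+1)=O(n^{3/14}).$$

The argument for (B.3) shows that $\nabla m_i(\theta_0)$ is within $O(L^{-1/4})$ in $L^2$ of its conditional expectation given $V_{I_i}$. The dependency graph bounds the conditional variance of the average of these approximations. Consequently
$$\|\nabla\bar m(\theta_0)-M_n\|_2\lesssim L^{-1/4}+\sqrt{\mathsf d/n}.\tag{B.6}$$

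### B.3 Proof of Theorem 1

**Consistency.** Since $\hat\theta$ minimizes the criterion, $|\bar m(\hat\theta)|$ is at most a constant times $|\bar m(\theta_0)|$. By Assumption 3 and (B.2),
$$|\hat\theta-\theta_0|\le\kappa_n^{-1}\{|\bar m(\hat\theta)|+|\bar m(\theta_0)|\}=O_p(\sqrt{\Delta/n}).$$

**Asymptotic Normality.** Put $\hat M=\nabla\bar m(\hat\theta)$ and $\check M=\int_0^1\nabla\bar m\{\theta_0+s(\hat\theta-\theta_0)\}\,ds$. By Assumption 2.4 and (B.6), both differ negligibly from $M_n$. The smallest singular value of $\nabla\bar m(\theta_0)$ is at least $\kappa_n$. Hence $\Gamma_n$ exists with probability tending to one, $\Gamma_n=O_p(1)$, and $\hat\Gamma-\Gamma_n$ is negligible.

With probability tending to one $\hat\theta$ is interior, so
$$\hat M^\top\Omega\{\bar m(\theta_0)+\check M(\hat\theta-\theta_0)\}=0 .$$
Solving this equation and using (B.2) and (B.5) gives
$$\sqrt n(\hat\tau-\tau_{\mathcal F})=-\iota^\top\Gamma_n\tilde S+o_p(1).$$

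The matrix $\Gamma_n$ is $\mathcal H$-measurable. Apply (B.1), given $\mathcal H$, to $\xi_i=-\iota^\top\Gamma_n\tilde x_i/\sqrt n$. The conditional variance of their sum is $\sigma_n^2+o_p(1)$, and $n^{-1}\sum_i\mathbb E(|\tilde x_i|^4\mid\mathcal H)=O_p(1)$. The bound is therefore $O_p(\mathsf d^2/\sqrt n)=O_p(n^{-1/14})$.

Wasserstein convergence to $N(0,1)$ implies uniform convergence of distribution functions. Taking expectations given $\mathcal F$ and absorbing the $o_p(1)$ terms proves the theorem. □

### B.4 Proof of Theorem 2

The set $\mathcal E$ is symmetric, and each unit has at most $q=\Delta+Kb_n=n^{o(1)}$ partners in it. For an array $y=(y_i)$, let $Q(y)$ be defined as $\hat\Lambda$ with $y_i$ in place of $m_i(\hat\theta)$. With $|y|_n^2=n^{-1}\sum_i|y_i|^2$, the Cauchy–Schwarz inequality gives
$$|Q(y)-Q(y')|\lesssim q\,|y-y'|_n(|y|_n+|y'|_n).$$

Take $y_i=\tilde x_i+(\tau_{\mathcal F}-\tau_i)\iota$ and $y_i'=m_i(\hat\theta)$. By (B.4), Assumptions 2.2 and 2.4, and the rate of $\hat\theta$, the distance $|y-y'|_n$ is negligible. Hence so is $\hat\Lambda-Q(y)$.

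Given $\mathcal H$, each summand of $Q(y)$ is independent of all but at most $4q\mathsf d$ summands. Since $\|y_i\|_4\lesssim1$, each entry of $Q(y)$ has conditional variance $O_p(q^2\mathsf d/n)=o_p(1)$.

The first coordinate of $\tilde x_i$ depends only on $(\mathcal F,V_i)$, so these coordinates are conditionally uncorrelated. Our convention for the $(1,1)$ entry therefore gives
$$\mathbb E\{Q(y)\mid\mathcal H\}=\tilde\Lambda+\nu_n^2\iota\iota^\top-\frac1n\sum_{(i,j)\notin\mathcal E}\mathbb E(\tilde x_i\tilde x_j^\top\mid\mathcal H).$$

Terms of the last sum that involve a hub vanish. For two non-hubs, fix an entry and multiply the relevant coordinate of $\tilde x_i$ by the sign of that conditional covariance. This sign depends on neither $V_i$ nor $V_j$. The first claim of Lemma 1 then gives
$$\mathbb E|\mathbb E(\tilde x_i\tilde x_j^\top\mid\mathcal H)|\lesssim g_{ij}g_{ji}\le(g_{ij}+g_{ji})/b_n .$$
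The omitted pairs thus contribute $O_p(1/b_n)$, and
$$\hat\Lambda=\Lambda_n+\nu_n^2\iota\iota^\top+o_p(1).$$

Finally, $\hat\Lambda=O_p(\Delta)$ and $\hat\Gamma-\Gamma_n$ is negligible. The first column of $M_n$ is $\iota$ and $\Gamma_nM_n=I$, so $(\Gamma_n)_{11}=1$. This proves the expansion of $\hat\sigma^2$. The coverage statements follow from Theorem 1. □

## C Proofs of Theorems 3 and 4

All expectations in this section are conditional on $\mathcal F$.

### C.1 Properties of the Weight Matrix

**Lemma 2.** *We have $\rho^2\ge\mathcal I_J$ and $|P|\le\rho$. The diagonal entries of $G^\top P$ are nonnegative and sum to $\rho^2$. Moreover, $\varphi:=|G^\top P|\le\rho^2/\sqrt J+\rho$.*

**Proof.** Only the case $\mathcal I_J>0$ needs an argument. At most $J$ of the $s_l^2$ exceed $\mu$, so $\rho^2=\sum_l\min(s_l^2,\mu)\ge\mathcal I_J$. Also $\min(s_l,\mu/s_l)^2\le\min(s_l^2,\mu)$, which gives $|P|\le|P_0|\le\rho$.

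Each $u_l$ is orthogonal to the columns of $X$. Hence
$$G^\top P_0=\tilde G^\top P_0=\sum_l\min(s_l^2,\mu)\,v_lv_l^\top .$$
This matrix is positive semidefinite, has trace $\rho^2$, and has squared Frobenius norm at most $\mu\rho^2=\rho^4/J$.

The difference $G^\top P_0-G^\top P=G^\top\operatorname{diag}(P_0)$ has zero diagonal because $G$ does. Its Frobenius norm is at most $\rho$ because the rows of $G$ have Euclidean norm at most one. □

### C.2 Moment Bounds

Put $e=Y-\tau A-D\gamma$, so that $e_i=\varepsilon_i(A_i)$.

**Lemma 3.** *Let $\xi_i$ and $\xi_i'$ be centered real functions of $V_i$ with $L^4$ norms $\lesssim1$. For any nonrandom $n\times n$ matrix $F$,*
$$\mathbb E|F\xi|^2+\operatorname{Var}(\xi^\top F\xi')+\mathbb E|Fe|^2\lesssim|F|^2 .$$
*If $F$ has zero diagonal, then also $\mathbb E(e^\top F\xi)^2\lesssim|F|^2$.*

**Proof.** The bound on the first term follows from independence. For the second, the terms of $\xi^\top F\xi'$ indexed by different sets $\{i,j\}$, including singletons, are uncorrelated.

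For the third, fix a vector $v$ and take $x_i=v_ie_i$ in Lemma 1. Since $\|A_i-\mathbb EA_i\|_4\le K$, Assumption 4.1 gives $\|x_i\|_2\lesssim|v_i|$ and $\delta_{ij}(x)\lesssim|v_i|G_{ij}$. Thus $\mathbb E(v^\top e)^2\lesssim|v|^2$. Now sum over the rows $F_i$ of $F$.

For the last claim, take $x_i=e_i(F\xi)_i$. The factor $(F\xi)_i$ is a function of $V_{-i}$, and its $L^4$ norm is $\lesssim|F_i|$. Hence $x_i$ is centered given $V_{-i}$ and $\|x_i\|_2\lesssim|F_i|$. Resampling $V_j$ changes $A_i$ by $O(G_{ij})$ and $(F\xi)_i$ by $O(|F_{ij}|)$ in $L^4$. Assumption 4.1 and the Cauchy–Schwarz inequality give
$$\delta_{ij}(x)\lesssim G_{ij}|F_i|+|F_{ij}| .$$
Lemma 1 completes the proof. □

### C.3 Proof of Theorem 3

Write $M=\mathbb ED$, $N=D-M$, $\zeta=B-\mathbb EB$ and $R=B-D\beta$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the column spaces of $PM$ and $P^\top[G\,\mathbb EB,\ M]$. They are nonrandom and have rank at most $k+p+1$.

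Because $P$ has zero diagonal, $\mathbb EN^\top PR=0$. By Lemma 2 and Assumption 4.2,
$$\chi:=\mathbb E\zeta^\top G^\top PR=\sum_j(G^\top P)_{jj}\operatorname{Cov}(Y_{j1},R_j)\ge\rho^2/K .$$

By Lemma 3 and Markov's inequality, there is a $z\ge1$ such that, with probability at least $1-\alpha/2$,
$$\begin{aligned}
&|P^\top e|,\ |e^\top PR|,\ |e^\top PN|,\ |PR|,\ |PN|,\ |P^\top N|,\ |N^\top PR|\ \le z\rho,\\
&|P^\top G\zeta|,\ |\zeta^\top G^\top PR-\chi|\ \le z\varphi,\\
&|\Pi e|,\ |\Pi N|,\ |\Pi_1e|,\ |\Pi_2R|\ \le z .
\end{aligned}\tag{C.1}$$
The number $z$ depends only on $(K,k,p,\alpha)$ and not on $J$. Choose
$$\lambda=3(1+2K)z,\qquad J=\lceil(8Kz^2)^2\rceil,$$
and work on the event (C.1). On this event $\beta\in\mathcal B$.

**Coverage.** The true pair $(\tau,\gamma)$ satisfies (1) and (3). Let $\beta'\in\mathcal B$ and $x=\beta'-\beta$. Then $|x|\le2K$ and $B-D\beta'=R-Nx-Mx$. The definition of $\mathcal B$ gives
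$$|PMx|\le\lambda\rho+(1+2K)z\rho=4\lambda\rho/3 .$$
Since $PMx$ lies in the range of $\Pi_1$ and $z\le\lambda/9$,
$$|e^\top P(B-D\beta')|\le(1+2K)z\rho+|\Pi_1e|\,|PMx|\le\lambda^2\rho .$$
Thus (2) holds and $\tau\in\mathrm{CI}$.

**Length under $\mathcal P$.** Let $(\tau',\gamma')$ be any feasible pair, and put $d=\tau-\tau'$ and $y=\gamma-\gamma'$. Then $|d|,|y|\le2K$ and
$$e'=e+w+d\,G\zeta+Ny,\qquad w=d\,G\,\mathbb EB+My .$$
Constraint (1) and (C.1) imply $|P^\top w|\le2\lambda\rho+z|d|\varphi$. Since $P^\top w$ lies in the range of $\Pi_2$,
$$|w^\top PR|\le|P^\top w|\,|\Pi_2R|\le2z\lambda\rho+z^2|d|\varphi .$$

Now apply (2) with $\beta'=\beta$ and expand $e'^\top PR$:
$$|d|(\chi-z\varphi)\le\lambda^2\rho+(1+2K)z\rho+2z\lambda\rho+z^2|d|\varphi .$$
Hence
$$|d|\,(\rho^2/K-2z^2\varphi)\le2\lambda^2\rho .$$

If $\rho\ge8Kz^2$, Lemma 2 and the choice of $J$ give $2z^2\varphi\le\rho^2/(2K)$, so $|d|\le4K\lambda^2/\rho$. Otherwise we use $|d|\le2K$. Because $\rho^2\ge\mathcal I_J$, in either case
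$$d^2(1+\mathcal I_J)\le c_2\tag{C.2}$$
for a constant $c_2$ depending only on $(K,k,p,\alpha)$. This proves part 1.

**Length under $\mathcal P_0$.** If $\mathcal I_k=0$, the bound $|d|\le2K$ suffices. Otherwise $s_{k+1}>0$, and the span of $u_1,\dots,u_{k+1}$ contains a nonrandom unit vector $u$ orthogonal to the $k$ columns of $\mathbb EC$. This vector is also orthogonal to $X$. Thus $u^\top M=0$ and $|G^\top u|\ge s_{k+1}$. By (3) and (C.1),
$$|d|\,|u^\top GB|=|u^\top(e'-e-Ny)|\le2\lambda .$$

If independent real variables have densities bounded by $K$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). Therefore
$$\Pr\{|u^\top GB|\le\alpha s_{k+1}/(6K)\}\le\sqrt2\,\alpha/3<\alpha/2 .$$
With probability at least $1-\alpha$, then, (C.1) holds and every feasible pair satisfies both (C.2) and $|d|s_{k+1}\le12K\lambda/\alpha$. Since $\mathcal I_k\le Js_{k+1}^2+\mathcal I_J$, part 2 follows. □

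### C.4 Proof of Theorem 4

Let $r=k+p$. Let $U$ be the $n\times k$ matrix with columns $s_lu_l$, $l\le k$, taking $s_l$, $u_l$ and $v_l$ to be zero beyond the rank of $\tilde G$. Take mutually independent
$$B\sim N(0,I_n),\qquad \omega\sim N(0,I_n),\qquad C_i\sim N(U_i,I_k/k),$$
and set
$$Y_{i2}(a)=\tau a+\gamma^\top(U_i^\top,X_i^\top)^\top+\omega_i .$$
For $\tau\in\{0,\delta\}$ and $|\gamma|\le1$, these laws belong to $\mathcal P_0$ with $\beta=0$. The matrix $U$ is the same for all of them, so revealing it changes nothing.

Draw $\gamma$ uniformly from $[-r^{-1/2},r^{-1/2}]^r$, and let $Q_0$ and $Q_\delta$ be the resulting laws of $(B,C,Y)$. Define
$$x(B)=\big(v_1^\top B,\dots,v_k^\top B,\ (X^\top GB/n)^\top\big)^\top,\qquad G_*=\sum_{l>k}s_lu_lv_l^\top .$$
Then
$$GB=[U,X]\,x(B)+G_*B,\qquad \mathbb E|x(B)|^2\le k+|G|^2/n\le k+1,\qquad \mathbb E|G_*B|^2=\mathcal I_k .$$

The pair $(B,C)$ has the same law under $Q_0$ and $Q_\delta$. Given this pair, $Y=[U,X]\gamma+\omega$ under $Q_0$, while under $Q_\delta$
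$$Y=[U,X]\{\gamma+\delta x(B)\}+\{\omega+\delta G_*B\}.$$
Shifting the uniform prior by a vector $v$ moves it by at most $r|v|/2$ in total variation. Shifting $N(0,I_n)$ by $v$ moves it by at most $|v|/2$. Averaging over $B$ gives
$$\mathrm{TV}(Q_0,Q_\delta)\le\frac\delta2\big(r\sqrt{k+1}+\sqrt{\mathcal I_k}\big)\le\frac14 .$$

The events $|\tilde\tau|<\delta/2$ and $|\tilde\tau-\delta|<\delta/2$ are disjoint. The error probabilities under the two mixtures therefore sum to at least $3/4$, which proves the first claim.

An interval with coverage $1-\alpha$ contains $\delta$ with $Q_0$-probability at least $3/4-\alpha$. It then contains both $0$ and $\delta$ with $Q_0$-probability at least $3/4-2\alpha$. Since $Q_0$ is a mixture of laws in $\mathcal P_0$, the second claim follows. □
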